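# Consistency of Hessian LLE with Standard Neighborhoods in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the continuous setting, the Hessian Eigenmaps method recovers the isometric coordinates of a possibly nonconvex manifold exactly. To prove convergence of its discrete form, Hessian LLE, one needs a lower bound on the spectral gap of the Hessian alignment matrix. We prove such a bound for the standard $k$-nearest neighborhoods in every dimension $d\ge2$. The data are $N$ random points from which a vanishing fraction of near-duplicates has been removed, and $k$ may be as small as a power of $\log N$. The gap is $N^{-4/d+o(1)}$. As a consequence, Hessian LLE with estimated tangent coordinates recovers the original coordinates with error at most $N^{-1/d+o(1)}$.

**Keywords:** Hessian Eigenmaps, Dimensionality Reduction, Alignment Matrix, Spectral Gap, Consistency

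## 1. Introduction

Many high-dimensional data sets are governed by a few parameters. In the model of Donoho and Grimes [1], the data are

$$m_i=\psi(\tau_i),\qquad i=1,\dots,N, \tag{1}$$

where $\psi:\mathcal C\subset\mathbb R^d\to\mathbb R^n$ is an unknown local isometry, and the task is to find the $\tau_i$. Error bounds for Isomap and its variants are known when $\mathcal C$ is convex [3, 4]. Hessian Eigenmaps [1] was designed to do without convexity. It rests on the fact that a function with zero Hessian on a connected domain is affine. The associated algorithm, Hessian LLE, estimates one Hessian on the $k$-nearest neighborhood of each point and minimizes a sum of squares of these estimates.

Ye and Zhi [2] showed that the continuous theorem does not carry over automatically. Let $\Phi$ be the Hessian alignment matrix built from exact local coordinates, and let $T$ have columns $\tau_i$. They call a collection of neighborhoods *full spanning* if

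$$\mathsf{null}(\Phi)=\mathsf{span}([e,T^T]),$$

and they prove this property when every neighborhood is linked by rigid connections to a full spanning subcollection. They found that the standard neighborhoods fail on curves, but gave a clear spectral gap in their experiments with $d\ge2$.

Their criterion does not explain the last observation. A rigid connection allows one neighborhood to have at most $d(d+1)/2$ points outside the other, and a full spanning subcollection is needed to start from. Moreover, knowing the null space is not enough for consistency. The algorithm uses approximate local coordinates, so it computes a perturbation $\Psi$ of $\Phi$, and the gap of $\Phi$ must be large enough to survive this.

Other work identifies the limiting action of the Hessian estimator on smooth functions [5, 6], gives conditions under which the method fails [7], or shows numerically that using several equations per neighborhood matters [8]. None of it rules out rough vectors of small energy. For local tangent space alignment [9, 10] this difficulty does not arise, because each neighborhood penalizes every non-affine vector. In Hessian LLE a neighborhood of $k$ points imposes only $d(d+1)/2$ equations.

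In this paper we prove that the standard neighborhoods suffice for all $d\ge2$, once near-duplicate points are removed from a random sample. With probability tending to one, the collection is full spanning,

$$\lambda_{d+1}(\Psi)\le N^{-6/d+o(1)},\qquad \lambda_{d+2}(\Psi)=N^{-4/d+o(1)},$$

and the output converges to the original coordinates up to an affine map (Theorems 4.1 and 5.1). No neighborhood and no penalty is added. To our knowledge, this is the first consistency theorem for Hessian LLE with its standard neighborhoods.

The proof compares two counts. Sweep the sample in a direction $v$. At least $40\%$ of the points are the last point of some neighborhood. Each of them must have its value and its $d$ coordinates tuned to make the Hessian of that neighborhood small. This gives $0.4(d+1)$ conditions per point against one unknown value per point, and $0.4(d+1)>1$ exactly when $d\ge2$. Comparing small-ball probabilities with the size of a net is a familiar method for tall random matrices with independent entries [11]. Here the sweep takes the place of independence. The parabolic scaling in Section 3 is borrowed from the study of random polytopes [12].

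Section 2 states the assumptions and the algorithm. Section 3 studies the geometry of the neighborhoods, Section 4 bounds the gap of $\Phi$, and Section 5 proves consistency. Section 6 lists what remains open.

**Notation.** The vector of ones is $e$, and $\lambda_j$ is the $j$-th smallest eigenvalue. $B_R$ is the ball of radius $R$ about the origin, and $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. Positive constants $c,C$ depend only on $d,n,\mathcal C,\psi$ and the sampling density, and $N$ is large. We write $\Lambda$ for any quantity $\exp(C\log^2k)$. All three symbols may change from line to line. For $t>0$, let $L_t(a)=\max\{0,\log(|a|/t)\}$.

## 2. Hessian LLE on a Random Sample

We make the following assumptions.

**(A1)** $d\ge2$, and $\mathcal C$ is the closure of a bounded connected open set with $C^2$ boundary. The map $\psi$ is $C^3$ near $\mathcal C$ and injective on $\mathcal C$, and its Jacobian satisfies $\psi'^T\psi'=I_d$ on $\mathcal C$.

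**(A2)** The $\tau_i$ are independent, with a positive Lipschitz density $p$ on $\mathcal C$.

**(A3)** With $\gamma=1/(100d^2)$, the parameters $k$ and $\eta$ satisfy

$$k^\gamma\ge(\log N)^{3d},\qquad \log k=o(\sqrt{\log N}),\qquad k^{-\gamma}\le\eta=o(1).$$

In particular, $\Lambda=N^{o(1)}$. We put $h=(k/N)^{1/d}$.

Given $k$ points in $\mathbb R^d$, consider the vectors of values of quadratic polynomials that are orthogonal to the values of all affine functions. We call the orthogonal projector onto this subspace of $\mathbb R^k$ the *Hessian projector*. It equals $H^\dagger H$ for the discrete Hessian operator $H$ of [2], and it is unchanged by a nonsingular affine change of coordinates.

**Algorithm 2.1.** Hessian LLE after removal of near-duplicates

1. Discard every $m_i$ that has another sample point within distance $\eta N^{-1/d}$. Let $\mathcal V$ index the retained points.
2. For $i\in\mathcal V$, let $S_i\subset\mathcal V$ index the $k$ retained points nearest to $m_i$, with selection matrix $E_i$. The point $m_i$ itself may be either included or excluded.
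3. Project these points onto their $d$ leading principal directions. Let $\widetilde P_i$ be the Hessian projector of the resulting local coordinates $\theta_j^{(i)}$, $j\in S_i$.
4. Form $\Psi=\sum_{i\in\mathcal V}E_i\widetilde P_iE_i^T$. Let $[e/\sqrt{|\mathcal V|},Z^T]$ be an orthonormal basis of eigenvectors for its $d+1$ smallest eigenvalues.
5. Output the columns $z_i$ of $Z$. A discarded point receives the output of its nearest retained point.

Steps 2–4 are the usual algorithm [1, 2]. Step 1 is Matérn's hard-core thinning, and it discards an expected fraction $O(\eta^d)=o(1)$ of the sample.

Let $P_i$ be the Hessian projector of $\{\tau_j:j\in S_i\}$, and set

$$\Phi=\sum_{i\in\mathcal V}E_iP_iE_i^T,\qquad T=[\tau_i]_{i\in\mathcal V},\qquad \mathcal L=\mathsf{span}([e,T^T])\subset\mathsf{null}(\Phi).$$

Differentiating $\psi'^T\psi'=I_d$ shows that the second derivatives of $\psi$ are normal to the manifold. Hence, for $\tau,\tau+y\in\mathcal C$,

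$$\psi(\tau+y)-\psi(\tau)=\psi'(\tau)\big(y+O(|y|^3)\big)+\big(\text{a normal vector of length }O(|y|^2)\big). \tag{2}$$

Thus $\psi$ changes a small distance $|y|$ by a factor $1+O(|y|^2)$. By compactness it is bi-Lipschitz on $\mathcal C$.

## 3. Geometry of the Neighborhoods

We call an event *very likely* if it fails with probability $O(N^{-a})$ for every fixed $a$. It suffices to check this for a Poisson sample of intensity $Np$, because such a sample has exactly $N$ points with probability at least $c/\sqrt N$. The proofs of Lemmas 3.1 and 3.2 use the Poisson sample.

### 3.1. Windows

Fix $\tau_0\in\mathcal C$. All estimates will be uniform in $\tau_0$. Define $h_0\asymp h$ by

$$Np(\tau_0)\exp\big(-p(\tau_0)\omega_d\eta^d\big)\,\omega_dh_0^d=k.$$

Until Section 4.3 we use the coordinates $x=(\tau-\tau_0)/h_0$ in the *window* $W=B_{2R_*}$, where $R_*=\lceil\log^2k\rceil$.

The number $h$ is smaller than every power of $1/k$. So in $W$, up to errors $O(k^{-10})$, the density is constant, the scaled distances in $\mathbb R^n$ equal those in $\mathbb R^d$, and the domain is a half-space $\{x\cdot u\le b\}$ with $|u|=1$ and $b\ge0$.

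Put $w=\eta N^{-1/d}/(2h_0)$. A retained point has no other sample point within distance $w$, and its retention depends only on the sample within distance $3w$. The intensity $\nu$ of retained points is at most $Ck$. It equals $(1+O(k^{-10}))k/\omega_d$ where $x\cdot u\le b-4w$.

We use the scales

$$\phi=k^{-\gamma},\qquad \Delta=k^{-2/(d+1)},\qquad \delta=k^{-1/d+\gamma},\qquad \sigma=k^\gamma\sqrt\Delta .$$

They satisfy

$$\Delta\ll w\ll\delta\ll\sqrt\Delta\ll\sigma,\qquad \sigma+\Delta/w\ll\phi^{4d},\qquad \delta\Delta^{(d-1)/2}\le k^{\gamma-1/6}\Delta. \tag{3}$$

We only use neighborhoods centered in the convex set

$$\mathcal D=\{x\in B_{R_*}:x\cdot u\le b-1+2\phi^2\}.$$

Let $\mathcal J(R)$ index the retained points in $B_R$, and let $\mathcal I(R)$ index those in $B_R\cap\mathcal D$. Let $r(x)$ be the distance from $x$ to its $k$-th nearest retained point $x_j$.

**Lemma 3.1.** There is a deterministic $C\phi$-Lipschitz function $r_0=1+O(\phi^3)$ on $\mathbb R^d$ for which the following are very likely.

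(a) Every ball in $W$ of radius $s\ge\delta/\log k$ contains at most $Cks^d$ sample points. If it lies in $\{x\cdot u\le b-4w\}$, it contains $(1+o(1))ks^d$ retained points.

(b) For $x,x'\in\mathcal D$,

$$r(x)=r_0(x)+o(\delta),\qquad |r(x)-r(x')|\le C\phi(|x-x'|+\Delta). \tag{4}$$

Adding or deleting $o(k\phi\Delta)$ retained points changes $r(x)$ by at most $\phi\Delta/2$.

(c) Let $i\in\mathcal I(R_*)$, and let $j\ne i$ be retained. Then $j\in S_i$ if $|x_j-x_i|\le r(x_i)-\phi\Delta$, and $j\notin S_i$ if $|x_j-x_i|\ge r(x_i)+\phi\Delta$.

*Proof:* Divide space into cubes of side $w$. Each contains $O(1)$ retained points, and the cubes fall into $O(1)$ classes within which the retained configurations are independent. By Bernstein's inequality, the number of retained points in a given set $V\subset W$ is very likely within

$$(\log N)^2\big(1+\sqrt{k\operatorname{vol}V}\big) \tag{5}$$

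of $\nu(V)$. Rounding centers and radii to multiples of $k^{-3}$ makes this uniform, up to a constant, over balls and differences of two balls. The same argument applies to the Poisson sample itself. This proves (a).

For $x\in\mathcal D$ and $|s-1|\le\phi^2$, the part of $B(x,s)$ beyond the plane $\{x\cdot u=b-4w\}$ is a cap of height $O(\phi^2)$. Its volume is $O(\phi^3)$ and its spherical area is $O(\phi)$. Therefore $G(x,s)=\nu(B(x,s))$ satisfies

$$G=k\big(s^d+O(\phi^3)\big),\qquad \partial_sG\asymp k,\qquad |\nabla_xG|\le Ck\phi .$$

Define $r_0$ on $\mathcal D$ by $G(x,r_0(x))=k$, and extend it to $\mathbb R^d$ with the same bounds. By (5), $|r-r_0|\le Ck^{-1/2}\log^2N=o(\delta)$.

Put $a=|x-x'|+\Delta$. If $a>\phi^2$, the second bound in (4) follows from the first. Otherwise compare $B(x,r(x))$ with $B(x',r(x)+C\phi a)$. For large $C$, the second has $\nu$-measure larger by at least $k\phi a$. Their symmetric difference has volume $O(a)$, so the error (5) is $o(k\phi a)$. The second ball therefore contains at least $k$ retained points, which proves (4).

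Finally, each shell about $x$ of width $\phi\Delta/4$ and radius near $r(x)$ contains at least $ck\phi\Delta$ retained points. This gives the rest of (b), and (c). ∎

In particular, the empirical distribution of $\{x_j-x_i:j\in S_i\}$ tends to the uniform distribution on $B_1$, uniformly over $i\in\mathcal I(R_*)$.

**Definition 3.1.** A *chain* is a sequence $(i_1,j_1),\dots,(i_q,j_q)$ with $i_s\in\mathcal I(R_*)$, $j_s\in S_{i_s}$ and $|x_{j_s}-x_{i_s}|\ge3/4$, such that $j_{s'}\notin S_{i_s}$ whenever $s'>s$.

A chain is a triangular part of the incidence matrix between neighborhoods and points. We construct chains of two kinds.

### 3.2. Exposed Points

Let $\mathcal U$ be a maximal set of unit vectors within angle $\phi$ of $u$ whose pairwise angles are at least $\sigma$. Its size is $D\asymp(\phi/\sigma)^{d-1}$.

**Definition 3.2.** An index $i\in\mathcal I(R_*)$ *exposes* $j\in S_i$ in direction $v\in\mathcal U$ if $v\cdot x_j>v\cdot x_l$ for all other $l\in S_i$, and the angle between $x_j-x_i$ and $v$ is less than $\sigma/2$. For each direction in which $j$ is exposed, select the least exposing index. The set of selected indices is $\mathcal R_j$.

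Different directions give different elements of $\mathcal R_j$.

**Lemma 3.2.** It is very likely that every $j\in\mathcal J(R_*-2)$ has at least $0.4D$ *good* directions. Here $v$ is good if there are $i,i'\in\mathcal I(R_*)$ such that $i$ exposes $j$ in direction $v$, $j\notin S_{i'}$, and both $x=x_i$ and $x=x_{i'}$ satisfy

$$|x_j-x|=r(x)+O(\Delta),\qquad x_j-x=r(x)v+O(\sqrt\Delta). \tag{6}$$

*Proof:* **Step 1: a limit model.** Let $\Pi,\Pi'$ be independent Poisson processes of intensity $1/\omega_d$ on $\mathbb R\times\mathbb R^{d-1}$. To a point $(s,\xi)$ with $s>|\xi|^2/2$, attach the cap

$$\{(t,\xi'):0\le t\le s-|\xi'-\xi|^2/2\}.$$

We claim that, with probability at least $1/2$, some point of $\Pi'$ has a cap that misses $\Pi$.

Write $\xi=\sqrt{2s}\,\beta$ with $|\beta|<1$. For fixed $\beta$ and $\xi'$, the upper bound on $t$ is a convex function of $\sqrt s$ that is nonpositive at $s=0$. Hence the caps with a given $\beta$ increase with $s$. Let $A_\beta$ be the supremum of the volumes of those that miss $\Pi$, divided by $\omega_d$. It is a standard exponential variable.

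The cap volume has derivative $\omega_{d-1}(2s)^{(d-1)/2}$ in $s$, and $d\xi=(2s)^{(d-1)/2}d\beta$. So, given $\Pi$, the number of points of $\Pi'$ with an empty cap is Poisson with mean $\operatorname{avg}_\beta A_\beta$. Jensen's inequality gives

$$\mathbb E\exp(-\operatorname{avg}_\beta A_\beta)\le\operatorname{avg}_\beta\mathbb E\exp(-A_\beta)=\tfrac12,$$

which proves the claim.

By monotone convergence, there is a constant $K\ge2$ such that the following two events hold together with probability at least $0.49$.

(i) $\Pi'$ has a point with $|\xi|^2/2+1/K\le s\le K$ for which $\Pi$ misses $\{-1/K\le t\le s+1/K-|\xi'-\xi|^2/2\}$.

(ii) $\Pi'$ has a point with $-K\le s\le-1/K$ and $|\xi|\le K$.

**Step 2: a fixed set of directions.** Add to the sample a fixed point $y=x_j$ of the domain, with $|y|\le R_*-2$. Fix $n_0=\lceil\log^2N\rceil$ directions in $\mathcal U$ that are in *general position*, meaning that any $d$ of them have determinant at least $\phi^{2d}$ in absolute value. We show that, very likely, if $y$ is retained and the conclusions of Lemma 3.1 hold, then at least $0.45n_0$ of these directions are good.

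For each of them define, with $\xi,\xi'\perp v$,

$$V_v=\{y+\Delta tv+\sqrt\Delta\,\xi':|t|\le2K,\ |\xi'|\le3K\},$$

$$U_v=\{x=y-tv+\sqrt\Delta\,\xi:|\xi|\le2K,\ |t-r_0(x)|\le\delta\}.$$

The sets $U_v$ lie in $\mathcal D$. They are disjoint from each other and from all the $V_{v'}$. Let $\Xi$ be the union of all these sets, and let $\bar r$ be the function $r$ obtained when $\Xi$ is emptied before thinning.

The $3w$-neighborhood of $\Xi$ is covered by $Cn_0(\sqrt\Delta/\delta)^{d-1}$ balls of radius $\delta$. Under Lemma 3.1 it thus contains $o(k\phi\Delta)$ sample points, by (3), and so $|\bar r-r|\le\phi\Delta$ on $\mathcal D$. We may therefore condition on the sample outside $\Xi$ and assume that $\bar r$, which is now fixed, satisfies (4).

For $|\xi|\le K$, let $t^*(\xi)$ be the least solution of $t=\bar r(y-tv+\sqrt\Delta\,\xi)$ in $U_v$. It exists by continuity. The map

$$(s,\xi)\mapsto x=y-(t^*(\xi)-\Delta s)v+\sqrt\Delta\,\xi,\qquad |s|,|\xi|\le K,$$

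multiplies volumes by $\Delta^{(d+1)/2}=1/k$. Its image lies in $U_v$ together with its $3w$-neighborhood. By (4), $\bar r(x)=t^*(\xi)+o(\Delta)$. Hence, for $x'=y+\Delta tv+\sqrt\Delta\,\xi'$ in $V_v$,

$$|x'-x|-\bar r(x)=\Delta\big(t-s+|\xi'-\xi|^2/2+o(1)\big). \tag{7}$$

Also, the part of $B(x,\bar r(x)+2\phi\Delta)$ where $v\cdot x'\ge v\cdot y$ lies in $V_v$.

Let $\Pi'_v$ consist of the sample points in this image, in the coordinates $(s,\xi)$. Let $\Pi_v$ consist of the sample points other than $y$ that lie in $V_v$ and in no other $V_{v'}$, in the coordinates $(t,\xi')$. These are Poisson processes. The first has intensity $(1+o(1))/\omega_d$, and the second has at most this intensity. With probability $1-o(1)$, every point of $\Pi'_v$ is retained.

So the event that (i) and (ii) hold and all points of $\Pi'_v$ are retained has probability at least $0.48$. These events are independent for different $v$. By Hoeffding's inequality, very likely at least $0.47n_0$ of them occur. By (7) and Lemma 3.1(c), each such direction is good unless $V_v$ contains a sample point other than $y$ that also lies in another $V_{v'}$.

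Each intersection $V_v\cap V_{v'}$ has volume at most $Ck^{-1}\sqrt\Delta\,\phi^{-2d}$. The expected number of points in all of them is $o(1)$, so very likely there are at most $\log N$. A point lying in $d$ of the sets $V_v$ would be within $C\Delta\phi^{-2d}<w$ of $y$, which is impossible when $y$ is retained. At most $d\log N=o(n_0)$ directions are therefore lost.

**Step 3: all directions.** Choose the $n_0$ directions independently and uniformly from $\mathcal U$. Each is within $\phi^2$ of a given hyperplane through the origin with probability $O(\phi)$. So they are in general position with probability $1-O(n_0^d\phi)=1-o(1)$.

If $y$ has fewer than $0.4D$ good directions, then with probability at least $1/2$ the chosen directions are in general position and fewer than $0.45n_0$ of them are good. By Step 2, the probability that Lemma 3.1 holds, $y$ is retained, and $y$ has fewer than $0.4D$ good directions is therefore $O(N^{-a})$ for every $a$. Integrating over $y$ by the Mecke formula [13] completes the proof. ∎

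We call the sample *regular* if the conclusions of Lemmas 3.1 and 3.2 hold. For fixed $v$, the selected pairs $(i,j)$ with $i$ exposing $j$ in direction $v$ form a chain when ordered by $v\cdot x_j$.

### 3.3. Shell Pairs

Given $f\in\mathbb R^{\mathcal V}$ and $i\in\mathcal I(R_*)$, let $Q_i$ be the least squares quadratic polynomial for the data $(x_j,f_j)$, $j\in S_i$. Define the *residuals*

$$\varepsilon_{ij}=f_j-Q_i(x_j).$$

The quadratic polynomials form a space of dimension $\kappa=(d+1)(d+2)/2$, on which we use the norm $\|Q\|=\max_W|Q|$.

Let $\mathcal P(R)$ be the set of *shell pairs* $(i,j)$, defined by $i\in\mathcal I(R)$, $j\in\mathcal V$ and $r(x_i)-3\delta\le|x_j-x_i|\le r(x_i)-\delta$. Put

$$M=k\delta^{(d+1)/2},\qquad Y(t,R)=\frac1{k\delta M}\sum_{(i,j)\in\mathcal P(R)}L_t(\varepsilon_{ij}).$$

Since $\frac{d-1}{d+1}-\frac{d-1}{2d}\ge\frac1{12}$, we have

$$M/D\le k^{-1/20}. \tag{8}$$

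**Lemma 3.3.** Let the sample be regular and let $10\le R\le R_*$.

(a) There is a random chain, with all $i_s\in\mathcal I(R)$, that contains each pair of $\mathcal P(R)$ with probability at least $c/(k\delta M)$.

(b) For every $f$ and $t>0$, there is $i_0\in\mathcal I(R)$ with

$$\sum_{i\in\mathcal I(R)}L_{k^3t}(\|Q_i-Q_{i_0}\|)\le CR^{d+1}M\,Y(t,R).$$

*Proof:* (a) Choose $v$ uniformly on the unit sphere. Form a bipartite graph by joining $i\in\mathcal I(R)$ to $j\in S_i$ when $v\cdot(x_j-x_i)\ge r(x_i)-4\delta$. A shell pair is an edge with probability at least $c\delta^{(d-1)/2}=cM/(k\delta)$.

For an edge, $x_j-x_i-r_0(x_i)v$ is $O(\delta)$ along $v$ and $O(\sqrt\delta)$ across it. The neighbors of any vertex thus lie in $C\delta^{-(d-1)/2}$ balls of radius $\delta$, so all degrees are at most $CM$.

Keep each vertex independently with probability $c/M$, and take the isolated edges of the remaining graph. Each edge is taken with probability at least $c/M^2$. Ordered by $v\cdot x_j$, these edges form a chain, because a later $j'$ belonging to $S_i$ would be adjacent to $i$.

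(b) Call $i,i'\in\mathcal I(R)$ *linked* if $1/4\le|x_i-x_{i'}|\le1$. In that case the spheres of radii $r(x_i)-2\delta$ and $r(x_{i'})-2\delta$ about $x_i$ and $x_{i'}$ meet in a $(d-2)$-sphere of radius comparable to $1$. Its center is in $\mathcal D$, so half of it lies in $\{x\cdot u\le b-1/2\}$. Choose a point uniformly on that half.

Inside the $\delta$-ball about the chosen point, place $\kappa$ balls of radius $c\delta$ around a fixed, scaled configuration that is unisolvent for quadratics. Choose a retained point $j_a$ uniformly in each. Every $j_a$ forms a shell pair with both $i$ and $i'$. Interpolation gives

$$\|Q_i-Q_{i'}\|\le C(R_*/\delta)^2\max_a|\varepsilon_{ij_a}-\varepsilon_{i'j_a}|,$$

and therefore

$$L_{k^2t}(\|Q_i-Q_{i'}\|)\le\sum_a\big(L_t(\varepsilon_{ij_a})+L_t(\varepsilon_{i'j_a})\big).$$

A given $j$ is chosen with probability at most $C/(k\delta^2)$, and it belongs to at most $Ck\delta$ shell pairs. Taking expectations and summing,

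$$\sum_{\text{linked }i,i'}L_{k^2t}(\|Q_i-Q_{i'}\|)\le CkM\,Y(t,R). \tag{9}$$

The convex set $\mathcal D\cap B_R$ contains a ball of radius $R/3$. So each $x_i$ in it can be joined to one fixed ball of radius $1/20$ by at most $CR$ balls of that radius within the set, with successive centers between $0.4$ and $0.8$ apart. Choose a retained point uniformly in each ball, ending with a common point $i_0$. This gives a path of linked indices from each $i$ to $i_0$.

Each ball contains at least $ck$ retained points, and there are at most $CkR^d$ paths. The expected total number of uses of a linked pair is thus at most $CR^{d+1}/k$. Since $CR\le k$, the quantity $L_{k^3t}(\|Q_i-Q_{i_0}\|)$ is at most the sum of $L_{k^2t}$ along the path. By (9), the claimed bound holds on average over $i_0$. ∎

## 4. Hessian Alignment Matrix

We first show that, within a window, a vector with small discrete Hessians is nearly affine. We then join the windows.

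### 4.1. Hessian Operator

Call a set of $k-1$ points *round* if, with its centroid as origin, it lies in $B_2$ and its empirical moments of order at most four are within $\epsilon_0$ of those of the uniform distribution on $B_1$. Here $\epsilon_0=\epsilon_0(d)$ is small.

If the sample is regular and $(i,j)$ is in a chain, then $S_i\setminus\{j\}$ is round and $x_j$ is at distance between $1/2$ and $2$ from its centroid. For such a configuration, changing all values by at most $1$ changes the fitted Hessian and the residuals by at most $C$.

**Lemma 4.1.** Fix a round set with centroid $0$, and fix values on it. Add a point $y$ with $1/2\le|y|\le2$ and value $a$. Let $Q$ be the least squares quadratic on the $k$ points, and let $\varepsilon=a-Q(y)$. For fixed $C_0$ and all $\theta\ge0$,

$$\operatorname{vol}\{(y,a):\|\nabla^2Q\|_F\le C_0,\ |\varepsilon|\ge\theta\}\le Ck^{d+1}(1+\theta)^{-d}.$$

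*Proof:* Let $\varphi$ be the vector of monomials of degree at most two, and let $\Gamma$ be its Gram matrix on the round set. Let $\beta^0$ and $\beta$ be the fitted coefficients before and after adding $y$. The normal equations give $\beta=\beta^0+\varepsilon\Gamma^{-1}\varphi(y)$. Hence

$$a=\varphi(y)^T\beta^0+\big(1+\varphi(y)^T\Gamma^{-1}\varphi(y)\big)\varepsilon,\qquad \nabla^2Q=H^0+\varepsilon\,\mathcal K(y)/k,$$

where $H^0$ is fixed and $\mathcal K$ is a matrix polynomial depending continuously on the moments. The coefficient of $\varepsilon$ in $a$ lies in $[1,2]$, so we may measure volume in $(y,\varepsilon)$.

For the moments of the ball, block inversion of $\Gamma$ shows that $\mathcal K(y)$ is the image of $yy^T-I/(d+2)$ under a fixed invertible linear map. Suppose that

$$\alpha\big(yy^T-I/(d+2)\big)+y\xi^T+\xi y^T=0.$$

Since $d\ge2$, we can evaluate this quadratic form on a unit vector orthogonal to $y$. This gives $\alpha=0$, and then $\xi=0$. So $\mathcal K$ and its $d$ partial derivatives are linearly independent.

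For small $\epsilon_0$, it follows that $\|\mathcal K\|_F\ge c$ and that the annulus splits into $O(1)$ pieces on which $\mathcal K/\|\mathcal K\|_F$ is uniformly bi-Lipschitz. Any two points of our set satisfy

$$\|\varepsilon\mathcal K(y)-\varepsilon'\mathcal K(y')\|_F\le Ck.$$

If they lie in the same piece and $\varepsilon,\varepsilon'$ have the same sign, then $|y-y'|\le Ck/\theta$. If $y=y'$, then $|\varepsilon-\varepsilon'|\le Ck$. The volume is thus at most $Ck\min\{1,k/\theta\}^d$. ∎

### 4.2. Rigidity in a Window

**Definition 4.1.** A vector $f$ is *$t$-flat* if $\|\nabla^2Q_i\|_F\le t$ for all $i\in\mathcal I(R_*)$ and $\|f\|_\infty\le N^{20}t$.

Give the sample points independent marks, uniform in $[0,1]$. For $j\in\mathcal J(R_*-2)$, let $\pi(j)$ be the element of $\mathcal R_j$ with the smallest mark. Then

$$f_j=Q_{\pi(j)}(x_j)+g_j,\qquad g_j=\varepsilon_{\pi(j)j}.$$

Few indices occur as $\pi(j)$, so this describes $f$ by a few polynomials and one residual per point. The next lemma says that the conditions imposed by a chain cannot outweigh the length of this description.

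**Lemma 4.2.** With probability at least $1-N^{-9}$ over the sample and the marks, the sample is regular and the following holds. Let $f$ be $t$-flat, $10\le R\le R_*-10$, $\mathcal J=\mathcal J(R+2)$ and $i_0\in\mathcal I(R_*)$. Then every chain with all $i_s\in\mathcal I(R)$ satisfies, with $t'=k^Ct$,

$$\sum_s\big(d\,L_{t'}(\varepsilon_{i_sj_s})+L_{t'}(g_{j_s})\big)\le\sum_{j\in\mathcal J}L_t(g_j)+\kappa\sum_{i\in\pi(\mathcal J)}L_t(\|Q_i-Q_{i_0}\|)+10\log N. \tag{10}$$

*Proof:* Condition on the marks and on the set of indices whose points lie in $W$. By regularity we may assume that this set has at most $k^2$ elements. Their positions are independent, with densities at most $1$.

**Step 1: codes.** A *code* consists of three lists, with indices from this set:

- a sequence $(i_s,j_s,a_s)$, $1\le s\le q$, with distinct $j_s$ and integers $0\le a_s\le22\log N$;
- nonzero quadratics $\hat Q_i$ for some indices $i$, with integer coefficients in the variable $x/(2R_*)$ and $\|\hat Q_i\|\le N^{22}$;
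- nonzero integers $\hat g_j$ for some indices $j\notin\{j_1,\dots,j_q\}$, with $|\hat g_j|\le N^{22}$.

Unlisted $\hat Q_i$ and $\hat g_j$ are zero. Give the code the weight

$$\mu=k^{-6q}\prod_i k^{-3}\|\hat Q_i\|^{-\kappa}\prod_j k^{-3}|\hat g_j|^{-1},$$

where the products run over listed indices. The sums of $\|\hat Q\|^{-\kappa}$ and of $|\hat g|^{-1}$ over the allowed values are $O(\log N)$. Hence the weights of all codes add up to at most $2$.

A code *occurs* if the sample is regular, $(i_s,j_s)$ is a chain with $i_s\in\mathcal I(R_*-10)$, and there are real values $\hat f_{j_1},\dots,\hat f_{j_q}$ with the following property. When $\hat f_j=\hat Q_{\pi(j)}(x_j)+\hat g_j$ at the other points, the quadratic fit to $\hat f$ on each $S_{i_s}$ has

$$\text{Hessian of norm at most }C,\qquad\text{residual at }j_s\text{ of size at least }\exp(a_s)-C. \tag{11}$$

**Step 2: the probability of a code.** Fix all positions except $x_{j_1},\dots,x_{j_q}$. On regular samples, the set $\mathcal I(R_*)$, its neighborhoods $S_i$ and the map $\pi$ are determined by the signs of at most $k^C$ polynomials of degree at most two in the coordinates $(x_j,m_j)$ of the points in $W$.

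By Warren's theorem [14, 15], $J$ polynomials of degree at most two in $l$ real variables have at most $(CJ)^l$ sign patterns. We treat the $(d+n)q$ coordinates of the moving points as independent variables and obtain at most $k^{Cq}$ patterns.

Fix one pattern. The sets $S_{i_s}$ and the values $\hat f_j$ at the fixed points are now determined. If the code occurs, then (11) holds, with a larger constant, on a whole unit cube of vectors $(\hat f_{j_1},\dots,\hat f_{j_q})$.

So the volume of the positions at which it occurs is at most the volume of the tuples $(x_{j_s},\hat f_{j_s})_{s\le q}$ that satisfy, for each $s$, this version of (11) and the geometric hypotheses of Lemma 4.1. By the definition of a chain, the $s$-th requirement involves only the first $s$ pairs. We integrate from $s=q$ down to $s=1$ using Lemma 4.1, and sum over patterns:

$$\mathbb P(\text{the code occurs})\le k^{Cq}\exp\Big(-d\sum_sa_s\Big).$$

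Now sum over the codes for which this bound is at most $N^{-10}\mu$. Except with probability $2N^{-10}$, every code that occurs satisfies

$$d\sum_sa_s\le Cq\log k+\sum_j\log(k^3|\hat g_j|)+\sum_i\log(k^3\|\hat Q_i\|^\kappa)+10\log N. \tag{12}$$

**Step 3: the code of a flat vector.** Scale $f$ so that $t=k^{-4}$. Delete from the chain the pairs that contribute zero to (10), and put $a_s=\lfloor L_1(\varepsilon_{i_sj_s})\rfloor$.

For $i\in\pi(\mathcal J)$, obtain $\hat Q_i$ by rounding the coefficients of $Q_i-Q_{i_0}$ toward zero. For $j\in\mathcal J\setminus\{j_1,\dots,j_q\}$, obtain $\hat g_j$ by rounding $g_j$ toward zero. Set $\hat f_{j_s}=f_{j_s}-Q_{i_0}(x_{j_s})$.

Then $\hat f$ is within $C$ of $f-Q_{i_0}$ on $\mathcal J$, which contains every $S_{i_s}$. The vector $f-Q_{i_0}$ has the same residuals as $f$ and has Hessians of norm at most $2t$. So this code occurs.

The terms of the last two sums in (12) are at most $L_t(g_j)$ and $\kappa L_t(\|Q_i-Q_{i_0}\|)$, respectively. The indices $j_s$ are absent from the first of these sums, and $L_1(g_{j_s})\le L_t(g_{j_s})$. It follows that, for some constant $C_1$,

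$$\sum_s\big(d\,L_1(\varepsilon_{i_sj_s})+L_1(g_{j_s})-C_1\log k\big)$$

is at most the right side of (10). Take $t'=k^{C_1}$. Every remaining pair has $|\varepsilon_{i_sj_s}|>t'$ or $|g_{j_s}|>t'$, so this sum is at least the left side of (10). ∎

We now average over marks and chains. Define

$$X(t,R)=\sum_{j\in\mathcal J(R)}\frac1{|\mathcal R_j|}\sum_{i\in\mathcal R_j}L_t(\varepsilon_{ij}).$$

**Lemma 4.3.** With probability at least $1-N^{-5}$, the sample is regular and every $t$-flat vector satisfies

$$X(\Lambda t,20)+Y(\Lambda t,20)\le C\log N.$$

*Proof:* By Markov's inequality, with probability at least $1-N^{-5}$ the sample is such that the conclusion of Lemma 4.2 fails with probability at most $N^{-4}$ over the marks. Fix such a sample. The left side of (10) never exceeds $N$, so we may average (10) over the marks at an additive cost of at most $1$.

The index $\pi(j)$ is uniform on $\mathcal R_j$. Hence the mean of $L_t(g_j)$ is the $j$-th term of $X$.

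An index $i$ belongs to at most $k$ sets $\mathcal R_j$, and each has at least $0.4D$ elements. If its mark exceeds $10D^{-1}\log k$, it has the smallest mark in a given set with probability at most $k^{-3}$. Therefore

$$\mathbb P\big(i\in\pi(\mathcal J)\big)\le CD^{-1}\log k.$$

Also, $\pi(\mathcal J)\subset\mathcal I(R+4)$.

Apply (10) with $k^3t$ in place of $t$, and with $i_0$ from Lemma 3.3(b) for the radius $R+4$. By (8), the mean of the left side is at most

$$F=X(t,R+4)+o(1)\,Y(t,R+4)+11\log N.$$

We use this for two random chains. First choose $v$ uniformly from $\mathcal U$, and take the selected pairs exposed in direction $v$ with $j\in\mathcal J(R-2)$. Each $j$ appears with probability $|\mathcal R_j|/D\ge0.4$. When it appears, its partner is uniform on $\mathcal R_j$. Thus

$$0.4(d+1)\,X(k^Ct,R-2)\le F.$$

Second, the chain of Lemma 3.3(a) gives $c_1Y(k^Ct,R)\le F$ for a constant $c_1>0$.

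Put $\mathcal E=\max\{X,c_1Y/1.2\}$. Since $0.4(d+1)\ge1.2$, we obtain

$$\mathcal E(k^Ct,R-2)\le0.9\,\mathcal E(t,R+4)+10\log N. \tag{13}$$

A $t$-flat vector is flat at every larger level, and trivially $\mathcal E(t,R)\le k^C$. So $C\log k$ applications of (13) prove the lemma. They use up a radius $O(\log k)$, which is less than $R_*-30$. ∎

This leaves only a few large residuals. The separation of the retained points removes them.

**Lemma 4.4.** On the event of Lemma 4.3, every $t$-flat vector is within $\Lambda t$ of one affine function at all points of $\mathcal J(10)$.

*Proof:* Let $t_*=\Lambda t$ be the level in Lemma 4.3, and put $\theta=3k^3t_*$. Take $i_0$ from Lemma 3.3(b) for $t_*$ and $R=20$. Subtract $Q_{i_0}$ from $f$ and from every $Q_i$. This leaves the residuals unchanged. Let

$$\mathcal A=\{i\in\mathcal I(20):\|Q_i\|>\theta\},\qquad \mathcal B=\{j\in\mathcal J(15):|f_j|>2\theta\}.$$

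Then $|\mathcal A|\le CM\log N=o(D)$. If $j\in\mathcal B$ and $i\in\mathcal R_j\setminus\mathcal A$, then $|\varepsilon_{ij}|>\theta$. So every $j\in\mathcal B$ contributes at least $1/2$ to $X(t_*,20)$, and $|\mathcal B|\le C\log N$.

Fix $j\in\mathcal B\cap\mathcal J(10)$. For each good direction $v$, take $i,i'$ from Lemma 3.2. By (6), an index serves at most one direction. Hence $i,i'\notin\mathcal A\cup\mathcal B$ for all but $o(D)$ directions.

For such a direction, suppose that $l\in\mathcal B\setminus\{j\}$ lies in exactly one of $S_i,S_{i'}$. Put $y=x_l-x_j$, so that $|y|\ge w$. By (6), both $x=x_i$ and $x=x_{i'}$ satisfy

$$|x_l-x|^2-r(x)^2=|y|^2+2y\cdot v+O(\Delta+|y|\phi^3).$$

Lemma 3.1(c) and (3) then give

$$\Big|\frac{y}{|y|}\cdot v+\frac{|y|}2\Big|\le C\phi^3.$$

This confines the angle between $v$ and $y$ to an interval of length $O(\phi^{3/2})$. Only $O(\phi^{1/2}D)$ directions of $\mathcal U$ do so. Since $|\mathcal B|\phi^{1/2}=o(1)$, there is a good direction for which $i,i'\notin\mathcal A$ and $j$ is the only element of $\mathcal B$ in the symmetric difference of $S_i$ and $S_{i'}$.

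Least squares residuals sum to zero, so

$$\Big|\sum_{l\in S_i}f_l\Big|=\Big|\sum_{l\in S_i}Q_i(x_l)\Big|\le k\theta,$$

and likewise for $i'$. Subtracting the two sums gives $|f_j|\le6k\theta$.

The original vector is therefore within $6k\theta$ of $Q_{i_0}$ on $\mathcal J(10)$. By flatness, $Q_{i_0}$ is within $Ct$ of an affine function on $B_{10}$. ∎

### 4.3. Spectral Gap

We return to the coordinates $\tau$. Let $\{\zeta_a\}$ be a maximal $c_2h$-separated subset of $\mathcal C$, where $c_2h\le h_0$ for every window. It has at most $N$ points. With probability at least $1-N^{-4}$, Lemma 4.3 holds in the windows about all the $\zeta_a$. We work on this event from now on.

By Lemma 3.1(a), every $S_i$, including those at the boundary, lies within $Ch$ of $\tau_i$. It also contains all other retained points within $ch$ of $\tau_i$. So the Gram matrix on $S_i$ of the monomials of degree at most two in $(\tau-\tau_i)/h$ has eigenvalues comparable to $k$.

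For $f\in\mathbb R^{\mathcal V}$, let $f^\perp$ be its component orthogonal to $\mathcal L$, and put

$$\mathcal O(f)^2=\sum_{i\in\mathcal V}\max_{j,l\in S_i}|f_j-f_l|^2.$$

An affine function $\ell$, viewed as a vector in $\mathcal L$, has $\|\ell\|_2^2\ge cN|\nabla\ell|^2$. Therefore

$$\mathcal O(\ell)\le Ch\|\ell\|_2. \tag{14}$$

**Theorem 4.1.** Assume (A1)–(A3). With probability at least $1-N^{-4}$, every $f\in\mathbb R^{\mathcal V}$ satisfies

$$\|f^\perp\|_2+h^{-1}\mathcal O(f^\perp)\le\Lambda h^{-2}\|\Phi^{1/2}f\|_2. \tag{15}$$

In particular, the standard neighborhoods are a full spanning collection, and $\lambda_{d+2}(\Phi)\ge N^{-4/d}/\Lambda$.

*Proof:* We may assume that $f=f^\perp\neq0$. In the window about $\zeta_a$, the vector $f$ is $t_a$-flat with

$$t_a=C\max_{i\in\mathcal I(R_*)}\|P_iE_i^Tf\|_2+N^{-20}\|f\|_2.$$

Lemma 4.4 gives an affine function $\ell_a$ within $\alpha_a=\Lambda t_a$ of $f$ at the retained points of $B(\zeta_a,10c_2h)$. Each point lies in at most $CR_*^d$ windows, so

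$$\alpha^2:=\sum_a\alpha_a^2\le\Lambda\big(f^T\Phi f+N^{-39}\|f\|_2^2\big). \tag{16}$$

Let $\Omega_a=\mathcal C\cap B(\zeta_a,2c_2h)$. Take a partition of unity $\chi_a$ on $\mathcal C$ subordinate to these sets, with derivatives of order $l\le2$ bounded by $Ch^{-l}$. Put $F=\sum_a\chi_a\ell_a$.

Each $\Omega_a$ contains a ball of radius $ch$, and hence a uniformly nondegenerate simplex of retained points. So when $\Omega_a$ meets $\Omega_{a'}$, we have on $\Omega_a$

$$|\ell_a-\ell_{a'}|+h|\nabla(\ell_a-\ell_{a'})|\le C(\alpha_a+\alpha_{a'}).$$

Consequently, on $\Omega_a$,

$$|F-\ell_a|+h|\nabla(F-\ell_a)|+h^2|\nabla^2F|\le C\sum_{a':\,\Omega_{a'}\cap\Omega_a\ne\emptyset}\alpha_{a'}.$$

Two applications of the Poincaré inequality on the connected domain $\mathcal C$ give an affine function $\ell$ with

$$\|F-\ell\|_{H^1(\mathcal C)}^2\le C\int_{\mathcal C}|\nabla^2F|^2\le Ch^{d-4}\alpha^2.$$

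The maximum of an affine function over $\Omega_a$ is bounded by a constant times its root mean square there. Hence

$$\sum_a\Big(\max_{\Omega_a}|\ell_a-\ell|^2+|\nabla(\ell_a-\ell)|^2\Big)\le Ch^{-4}\alpha^2.$$

Each $\Omega_a$ contains at most $Ck$ points, and any two points of an $S_i$ are joined through $O(1)$ overlapping sets $\Omega_a$. It follows that

$$\|f-\ell\|_2^2+h^{-2}\mathcal O(f-\ell)^2\le Ckh^{-4}\alpha^2.$$

Since $f\perp\ell$, both $\|f\|_2$ and $\|\ell\|_2$ are at most $\|f-\ell\|_2$. By (14), the last bound therefore holds with $f$ in place of $f-\ell$. Insert (16) and absorb its second term into the left side. This proves (15). ∎

## 5. Consistency of Hessian LLE

It remains to account for the error in the local coordinates.

**Lemma 5.1.** On the event of Theorem 4.1, every $f$ satisfies

$$\big|\,\|\Psi^{1/2}f\|_2-\|\Phi^{1/2}f\|_2\big|\le C\sqrt k\,h^2\,\mathcal O(f).$$

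*Proof:* Let $G=\psi'(\tau_i)$. By (2), the covariance matrix of $\{m_j:j\in S_i\}$ is $G\Sigma G^T+O(h^3)$, where $\Sigma\succeq ch^2I_d$. Let $V$ hold its $d$ leading orthonormal eigenvectors. The eigenvalue gap is at least $ch^2$, so the Davis–Kahan theorem [16] gives $\|VV^T-GG^T\|_2\le Ch$.

Thus $V^TG$ is within $O(h^2)$ of an orthogonal matrix, and $V^T$ shrinks normal vectors by a factor $O(h)$. Using (2) again,

$$V^T(m_j-m_i)=V^TG\big(\tau_j-\tau_i+O(h^3)\big). \tag{17}$$

By affine invariance, $\widetilde P_i$ is the Hessian projector of points $(\tau_j-\tau_i)/h+O(h^2)$. A Hessian projector is the difference of the projectors onto the quadratic and the affine Vandermonde matrices. Both matrices are well conditioned here, so $\|\widetilde P_i-P_i\|_2\le Ch^2$.

Both projectors annihilate constants. Hence

$$\|(\widetilde P_i-P_i)E_i^Tf\|_2\le C\sqrt k\,h^2\max_{j,l\in S_i}|f_j-f_l|.$$

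Summing squares and applying the triangle inequality proves the lemma. ∎

We can now prove the main theorem.

**Theorem 5.1.** Assume (A1)–(A3), so that $\Lambda=\exp(C\log^2k)=N^{o(1)}$. With probability at least $1-N^{-4}$, the matrix $\Psi$ of Algorithm 2.1 satisfies

$$\lambda_{d+1}(\Psi)\le\Lambda N^{-6/d},\qquad \Lambda^{-1}N^{-4/d}\le\lambda_{d+2}(\Psi)\le\Lambda N^{-4/d},$$

and there are a nonsingular matrix $A$ and a vector $a$ such that

$$\Big(\frac1N\sum_{i=1}^N|Az_i+a-\tau_i|^2\Big)^{1/2}\le\Lambda N^{-1/d}. \tag{18}$$

*Proof:* By Lemma 5.1 and (14), the right side of (15) is at most

$$\Lambda h^{-2}\|\Psi^{1/2}f\|_2+\Lambda\,\mathcal O(f^\perp)+\Lambda h\|f\|_2.$$

Since $\Lambda h\to0$, the middle term can be absorbed. We obtain

$$\|f^\perp\|_2+h^{-1}\mathcal O(f^\perp)\le\Lambda h^{-2}\|\Psi^{1/2}f\|_2+\Lambda h\|f\|_2. \tag{19}$$

We bound the eigenvalues on three subspaces.

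- For $f\perp\mathcal L$, (19) gives $f^T\Psi f\ge h^4\|f\|_2^2/\Lambda$.
- For $f\in\mathcal L$, Lemma 5.1 and (14) give $f^T\Psi f\le Ckh^6\|f\|_2^2$.
- If $f$ is the vector of values of a quadratic in $\tau$, the coefficients of that quadratic are $O(\|f\|_2/\sqrt N)$. Then $f^T\Phi f\le Ckh^4\|f\|_2^2$ and $\mathcal O(f)\le Ch\|f\|_2$, so $f^T\Psi f\le Ckh^4\|f\|_2^2$.

The minimax principle gives the three eigenvalue bounds.

For $f\in\mathsf{span}([e,Z^T])$, (19) now reads

$$\|f^\perp\|_2+h^{-1}\mathcal O(f^\perp)\le\Lambda h\|f\|_2. \tag{20}$$

The orthogonal projection from this space to $\mathcal L$ is therefore a bijection with inverse of norm at most $2$. Take the $d$ vectors $f$ that project to the rows of $T$. Their norms are at most $C\sqrt N$. They have the form $Az_i+a$ with $A$ nonsingular, and (20) gives (18) over the retained points.

A discarded point is within $Ch$ of its nearest retained point, and each retained point serves at most $Ck$ discarded ones. So (18) holds over the whole sample. ∎

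As suggested in [1, 2], one neighborhood can be used to reduce the affine ambiguity to a rigid motion.

**Corollary 5.1.** Choose $i\in\mathcal V$ uniformly at random. Apply to all the outputs the affine map that best fits $z_j$ to $\theta_j^{(i)}$ over $j\in S_i$ in least squares. With probability tending to one, the result agrees with the $\tau_j$ up to a rigid motion and a root mean square error $\Lambda N^{-1/d}$.

*Proof:* By (20) and Markov's inequality, with probability at least $1-1/k$ the error $Az_j+a-\tau_j$ varies by at most $\Lambda h^2$ over $S_i$. By (17), the $\theta_j^{(i)}$ equal a rigid motion of the $\tau_j$ up to $O(h^3)$. The covariance of the $\tau_j$ on $S_i$ is at least $ch^2I_d$. So the least squares map from $Az_j+a$ to $\theta_j^{(i)}$ is within $\Lambda h$ of that rigid motion. Now apply (18). ∎

**Remark 5.1.** The condition $d\ge2$ is necessary, for the reason illustrated in [2, Example 4.1]. On a line, a $k$-nearest neighborhood that includes its center consists of consecutive points. There are at most $|\mathcal V|-k+1$ such sets, and each contributes rank one. So $\dim\mathsf{null}(\Phi)\ge k-1$, however well the points are separated.

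**Remark 5.2.** Near-duplicates can also destroy the full spanning property. Suppose that more than $\kappa$ points belong to exactly the same neighborhoods. Then some nonzero vector supported on them is orthogonal to all quadratics. It lies in $\mathsf{null}(\Phi)$ but not in $\mathcal L$. Step 1 of Algorithm 2.1 guards against this.

## 6. Conclusion

In every dimension $d\ge2$, one standard neighborhood per point makes Hessian LLE consistent on a random sample without near-duplicates. The parameter domain need not be convex, and the tangent coordinates are estimated from the data. The ratio $\lambda_{d+2}(\Psi)/\lambda_{d+1}(\Psi)$, used in [2] as a test of success, is at least $N^{2/d-o(1)}$. This accounts, asymptotically, for the difference between curves and higher dimensions observed there.

The theorem has limits. The power of $\log N$ in (A3) is large, and bounded $k$ is not covered. We do not claim that the rate in (18) is optimal, and we do not treat noise. We also leave open whether the removal of near-duplicates can be omitted when each neighborhood excludes its own center.

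## References

[1] D. Donoho, C. Grimes, Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data, Proc. Natl. Acad. Sci. USA 100 (2003) 5591–5596.

[2] Q. Ye, W. Zhi, Discrete Hessian Eigenmaps method for dimensionality reduction, J. Comput. Appl. Math. 278 (2015) 197–212.

[3] E. Arias-Castro, A. Javanmard, B. Pelletier, Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning, arXiv:1810.09569.

[4] E. Arias-Castro, P. A. Chau, Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting, arXiv:2011.12478.

[5] D. Ting, M. I. Jordan, On nonlinear dimensionality reduction, linear smoothing and autoencoding, arXiv:1803.02432.

[6] C.-W. Chen, H.-T. Wu, Convergence of Hessian estimator from random samples on a manifold with boundary, arXiv:2303.12547.

[7] Y. Goldberg, A. Zakai, D. Kushnir, Y. Ritov, Manifold learning: The price of normalization, J. Mach. Learn. Res. 9 (2008) 1909–1939.

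[8] L. Lin, C.-W. Chen, A new locally linear embedding scheme in light of Hessian eigenmap, arXiv:2112.09086.

[9] Q. Ye, H. Zha, R.-C. Li, Analysis of an alignment algorithm for nonlinear dimensionality reduction, BIT 47 (2007) 873–885.

[10] X. Huo, A. K. Smith, Matrix perturbation analysis of local tangent space alignment, Linear Algebra Appl. 430 (2009) 732–746.

[11] A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, Adv. Math. 195 (2005) 491–523.

[12] T. Schreiber, J. E. Yukich, Variance asymptotics and central limit theorems for generalized growth processes with applications to convex hulls and maximal points, Ann. Probab. 36 (2008) 363–396.

[13] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

[14] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167–178.

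[15] R. Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris Sér. I 316 (1993) 573–577.

[16] C. Davis, W. M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970) 1–46.
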